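# THE MINIMAX OUTAGE EXPONENT OF LOW-LEVERAGE LINEAR MODELS IN SMOOTH SUB-GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, to first order in the exponent, how small the probability of an estimation error larger than $r$ can be made in a linear model with non-Gaussian noise. The noise is i.i.d. with a known smooth sub-Gaussian density, such as a Gaussian mixture. It need not be symmetric or log-concave. The mixing matrix is arbitrary subject to a small maximal leverage $h$, and the parameter ranges over any convex set. Let $\mathcal E$ be the Chernoff information of the hardest pair of parameters that a given linear functional separates by more than $2r$. We prove that the minimax outage probability for this functional lies between $\frac12e^{-(1+C\sqrt h)\mathcal E-C\sqrt{\mathcal E}}$ and $2e^{-(1-Ch^{1/32})\mathcal E}$, where $C$ depends only on the noise. The bounds hold at every confidence level and contain no dimension term. They follow from an inequality for arbitrary couplings of two noise vectors. For an unconstrained parameter and a bounded, well-conditioned $N\times p$ matrix with $N$ at least a large multiple of $p\log 2p$, we also give bounds with matching exponents for box confidence regions.

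***Index Terms*—** Linear models; non-Gaussian noise; finite sample; large deviations; Chernoff information; confidence bounds

## 1. INTRODUCTION

Receivers and measurement systems are often specified by an accuracy $r$ and an outage probability $\varepsilon$, and their noise is often far from Gaussian. Krikheli and Leshem [1], [2] asked how many samples guarantee such a specification in the $L^\infty$ norm. They gave sufficient sample sizes for least squares in sub-Gaussian noise, with Gaussian mixtures as a main example. They observed that their bound is not tight, and in [2] they point to the loss caused by using least squares where it is suboptimal. Behind both remarks lies the question of the smallest outage probability that any estimator can achieve with a given matrix and noise law. We study that question here.

Finite sample bounds for least squares and its minimax properties were developed in [3]–[5]. These results concern Gaussian noise or classes defined by moment conditions, so they do not describe what a particular non-Gaussian density allows.

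For a single location parameter, optimal confidence limits have long been linked to tests between two shifts [6]–[8]. A general asymptotic theory of large deviation efficiency is given in [9], and a finite sample minimax location estimator in [10]. With $p$ parameters, the direct extension takes a union bound over a net of alternatives. This costs a factor exponential in $p$, so it is informative only when $\log(1/\varepsilon)$ exceeds $p$.

The closest dimension-free results are those of Donoho [11] and of Juditsky and Nemirovski [12]. Donoho reduced the estimation of a linear functional over a convex set in Gaussian noise to a hardest one-dimensional subfamily. Juditsky and Nemirovski obtained a two-point characterization for certain exponential families, including Gaussian, Poisson and discrete observations; see [13] for testing. Their argument needs log-likelihood ratios that lie in a fixed finite-dimensional space and have a concavity property. Shifts of a Gaussian mixture have no such structure.

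Non-Gaussian regression with a fixed matrix and growing dimension has been studied since Huber [14], see for example [15], [16]. That work concerns the normal approximation of M-estimators and does not reach exponentially small probabilities.

We show that the two-point characterization holds in any dimension, with the sharp constant in the exponent, for known smooth sub-Gaussian noise and matrices of small leverage. To our knowledge this is the first such result beyond the special families above.

Section 2 sets up the problem. Section 3 states and proves the main theorem. Section 4 treats box confidence regions and random matrices. Section 5 gives examples and section 6 concludes.

## 2. PROBLEM FORMULATION

We observe
$$X=A\theta_0+V,\qquad \theta_0\in\Theta\subseteq\mathbb R^p, \tag{1}$$
where $A$ is a known $N\times p$ matrix and $V=(v_1,\dots,v_N)^T$. For $b\in\mathbb R^p$ and $r>0$, the minimax outage probability is
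$$P^*(b,r)=\inf_{\hat t}\ \sup_{\theta_0\in\Theta}\ \Pr\big(|\hat t(X)-b^T\theta_0|>r\big). \tag{2}$$
The infimum is over all estimators, possibly randomized.

We use the following assumptions.

**A1:** The $v_n$ are i.i.d. with a known density $f$, and $Ee^{tv}\le e^{R^2t^2/2}$ for all real $t$.

**A2:** $f$ is positive and $C^2$, with $R|f'(x)|\le K(1+|x|/R)f(x)$ and $R^2|f''(x)|\le K(1+x^2/R^2)f(x)$.

**A3:** $A$ has rank $p$, and $\Theta$ is nonempty and convex.

**A4** (section 4 only)**:** $\Theta=\mathbb R^p$, $|a_{ni}|\le\alpha$, and $\lambda_{min}(A^TA)\ge\mu N$ with $\mu>0$.

Assumption A2 holds for every sub-Gaussian noise that contains an independent Gaussian component, with $K$ depending only on the relative size of that component. This covers centered finite Gaussian mixtures and bounded interference plus thermal noise. To check it, let $v=v_0+\sigma g$ with $g$ standard normal and independent of $v_0$. Then $f'/f=-E[g\mid v=x]/\sigma$ and $f''/f=E[g^2-1\mid v=x]/\sigma^2$. Two applications of Jensen's inequality give
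$$e^{E[g^2\mid v=x]/4}\le\frac1{\sigma\sqrt{2\pi}f(x)}\le e^{(x^2+R^2)/(2\sigma^2)},$$
and A2 follows.

**Definition 2.1.** We use the following notation.

1. $H=A(A^TA)^{-1}A^T$ is the projection onto the range of $A$, and $h=\max_nH_{nn}$ is the maximal leverage.
2. $\psi=-f'/f$ is the score and $I=E\psi(v)^2$ is the Fisher information. The law of $V$ is $P$ and its density is $F$.
3. For $s\in[0,1]$, put $\kappa_s(t)=-\log\int f(x)^{1-s}f(x-t)^s\,dx$ and $\beta=\kappa_{1/2}$. The Chernoff information between $V$ and $V+u$ is
$$\mathcal C(u)=\max_{0\le s\le1}\sum_{n=1}^N\kappa_s(u_n).$$
4. The two-point exponent is
$$\mathcal E=\mathcal E(b,r)=\inf\{\mathcal C(A(\theta'-\theta)):\ \theta,\theta'\in\Theta,\ b^T(\theta'-\theta)>2r\},$$
with $\inf\emptyset=\infty$.
5. $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm.

Every $u$ in the range of $A$ satisfies
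$$\|u\|_\infty\le\sqrt h\,\|u\|. \tag{3}$$

## 3. MAIN RESULT

**Theorem 3.1.** (Main theorem) *Assume A1–A3. There are $C,h_0>0$, depending only on $K$, such that for $h\le h_0$ and all $N,p,b,r$,*
$$\tfrac12\exp\Big(-(1+C\sqrt h)\mathcal E-C\sqrt{\mathcal E}\Big)\ \le\ P^*(b,r)\ \le\ 2\exp\Big(-(1-Ch^{1/32})\mathcal E\Big). \tag{4}$$
*The lower bound holds for every $h$.*

The upper bound comes from the following statement about the noise alone.

**Theorem 3.2.** (Coupling inequality) *Assume A1–A3 and $h\le h_0$. Let $V$ and $V'$ each have law $P$, with any joint distribution. For every convex Borel subset $\mathcal U$ of the range of $A$,*
$$\Pr(V-V'\in\mathcal U)\le\exp\Big(-(1-Ch^{1/32})\inf_{u\in\mathcal U}\mathcal C(u)\Big). \tag{5}$$

**Corollary 3.3.** (Convex hypotheses) *Assume A1–A3 and $h\le h_0$. Let $\Theta_0,\Theta_1\subseteq\mathbb R^p$ be nonempty and convex, and let $\mathcal E$ now be the infimum of $\mathcal C(A(\theta_1-\theta_0))$ over $\theta_0\in\Theta_0$, $\theta_1\in\Theta_1$. Consider the smallest sum of the two worst-case error probabilities of a test between $\Theta_0$ and $\Theta_1$. It obeys the bounds (4) without the factors $\frac12$ and $2$.*

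### 3.1. Discussion

Theorem 3.1 says that $-\log P^*\sim\mathcal E$ whenever $h\to0$ and $\mathcal E\to\infty$. No relation among $\mathcal E$, $p$, $N$ and the rate at which $h\to0$ is needed. Moderate deviations, large deviations and matrices that mix the two regimes are thus covered by one formula. To first order, the other parameters cost only what they cost in the hardest simple test, however many there are.

For $\Theta=\mathbb R^p$ and $b\neq0$, the upper bound is attained by a correction of the least squares estimator $\hat\theta$. Let $Y=b^T(\hat\theta-\theta_0)$. Its conditional law given the residual $\bar X=X-A\hat\theta$ does not depend on $\theta_0$. Use
$$\hat t=b^T\hat\theta-m(\bar X),\quad\text{where } m \text{ solves }\ \Pr(Y<m-r\mid\bar X)=\Pr(Y>m+r\mid\bar X). \tag{6}$$
This is an equal-tailed estimator of Pitman type. It depends on $r$ and involves a $p$-dimensional integral. We make no claim about its computational cost, and we have not optimized the constants or the power $1/32$.

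The proof of Theorem 3.2 compares any coupling with the deterministic shift $u=E(V-V')$. On rows where $u_n$ is small, we use that $V$ and $V'$ have the same least squares residual. On the other rows, we condition on a small amount of information until $V_n-V_n'$ is nearly constant.

In the proofs we divide (1) by $R$, so that $R=1$. Then $1\le I\le C$. The letter $C$ denotes constants that depend only on $K$ and may change from line to line.

### 3.2. Preliminary estimates

Write $\mathrm{KL}(Q)$ for the relative entropy of $Q$ with respect to $P$. We often use the entropy inequality
$$E_Qg\le \mathrm{KL}(Q)+\log E_Pe^{g}. \tag{7}$$
Applied to linear functions, it gives
$$\|E_QV\|^2\le2\,\mathrm{KL}(Q). \tag{8}$$

Let $\xi=(\phi(v_n))_{n\le N}$, where $\phi$ is 1-Lipschitz and $E\phi(v)=0$. Symmetrization gives $Ee^{t\phi(v)}\le E\cosh(t(v-v'))\le e^{t^2}$, with $v'$ an independent copy of $v$. Gaussian linearization, as in [17], and (7) then give, for any nonzero matrix $B$,
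$$\log E_P\exp\frac{\|B\xi\|^2}{8\|B\|^2}\le\frac{\|B\|_F^2}{2\|B\|^2},\qquad E_Q\|B\xi\|^2\le4\|B\|_F^2+8\|B\|^2\,\mathrm{KL}(Q). \tag{9}$$

Put $\ell_t(x)=\log\big(f(x-t)/f(x)\big)=\int_0^t\psi(x-y)\,dy$. By A2,
$$|\ell_t(x)|\le C|t|(1+|x|+|t|),\qquad|\ell_t'(x)|\le C(1+|x|+|t|),\qquad|\psi'(x)|\le C(1+x^2). \tag{10}$$

**Lemma 3.4.** *For $s\in[0,1]$:*

*(i) $\beta(t)\ge t^2/8$ and $0\le\kappa_s(t)\le Ct^2$. Hence $\|u\|^2/8\le\mathcal C(u)\le C\|u\|^2$.*

*(ii) $0\le-\partial_s^2\kappa_s(t)\le C(t^2+t^4)$.*

*(iii) For $|t|\le1$, the function $\kappa_s(t)-s(1-s)It^2/2$ and its first two derivatives in $s$ are at most $C|t|^3$ in absolute value.*

*Proof.* We have $\kappa_s(t)=-\log Ee^{s\ell_t(v)}$. This vanishes at $s=0$ and $s=1$, and $-\partial_s^2\kappa_s$ is the variance of $\ell_t$ under the density $f_s=fe^{s\ell_t+\kappa_s}$. In particular $\kappa_s$ is concave in $s$ and nonnegative.

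For $|t|\le1$, (10) gives $\ell_t=t\psi+O(t^2(1+x^2))$ and $e^{s\ell_t}=1+O(|t|e^{C|x|})$. Since $E\psi=0$, the variance is $It^2+O(|t|^3)$. Integrating twice in $s$ proves (iii).

The upper bound in (i) follows from (iii) for $|t|\le1$, and from $\kappa_s(t)\le-sE\ell_t$ for $|t|>1$. For the lower bound, Cauchy–Schwarz gives
$$e^{-\beta(t)}\le\big(Ee^{tv/2}\,Ee^{-t(v+t)/2}\big)^{1/2}\le e^{-t^2/8}.$$

Finally, $f_s(x)\le e^{Ct^2}(f(x)+f(x-t))$. Thus $\int e^{x^2/8}f_s\le Ce^{Ct^2}$, and Jensen's inequality gives $\int x^2f_s\le C(1+t^2)$. With (10) this proves (ii). □

The next lemma uses the tilting argument of [18].

**Lemma 3.5.** *For $u$ in the range of $A$,*
$$\int\min\{F(x),F(x-u)\}\,dx\ge\exp\Big(-(1+C\sqrt h)\,\mathcal C(u)-C\sqrt{\mathcal C(u)}\Big).$$

*Proof.* Assume $u\ne0$, and let $s\in(0,1)$ attain $\mathcal C(u)$. Put $\Lambda(x)=\sum_n\ell_{u_n}(x_n)$, and let $E_s$ denote expectation under the density $Fe^{s\Lambda+\mathcal C(u)}$. Optimality of $s$ gives $E_s\Lambda=0$. Lemma 3.4 and (3) give $E_s\Lambda^2\le C(\mathcal C(u)+h\,\mathcal C(u)^2)$. The integral is at least $e^{-\mathcal C(u)}E_se^{-|\Lambda|}$, and Jensen's inequality finishes the proof. □

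### 3.3. Concentration result for the least squares residuals

Write $\bar x=x-Hx$. The following lemma controls the effect of replacing the noise by the residual inside a nonlinear function.

**Lemma 3.6.** *Let $\phi'$ be 1-Lipschitz with $E\phi'(v)=0$, and put*
$$T(x)=\sum_nw_n\big[\phi(x_n)-\phi(\bar x_n)\big].$$
*There is an absolute constant $c_1>0$ such that $\|w\|_\infty\le c_1$ implies $\log E_Pe^{T-E_PT}\le Ch\|w\|^2$.*

*Proof.* We have $|T(x)|\le C\|w\|_\infty(N+\|x\|^2)$, so all the integrals below are finite for small $c_1$. Let $W=\mathrm{diag}(w)$, and apply $\phi'$ to vectors coordinatewise. Then
$$\partial_mT=w_m\big(\phi'(x_m)-\phi'(\bar x_m)\big)+(HW\phi'(\bar x))_m,$$
and so
$$|\partial_mT|\le\Gamma_m(x):=|(WHx)_m|+|(HW\phi'(\bar x))_m|.$$
As a function of $x_m$, $\Gamma_m$ is Lipschitz with constant $\rho_m=2h|w_m|+\sum_nH_{mn}^2|w_n|$. The symmetric matrix $(H_{mn}^2)$ has row sums $H_{mm}\le h$. Therefore $\|\rho\|\le3h\|w\|$ and $\|\rho\|_\infty\le3h\|w\|_\infty$.

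Let $Q\propto e^TP$. Tensorization of entropy [19, Ch. 4] gives $\mathrm{KL}(Q)\le\sum_mE_Qk_m$. Here $k_m$ is the relative entropy, with respect to $f$, of the conditional law of $x_m$ given the other coordinates. That law has density proportional to $e^Gf$, where $|G'(y)|\le a_m+\rho_m|y|$ and $a_m$ is the value of $\Gamma_m$ at $x_m=0$.

By Jensen's inequality, $k_m$ is at most the mean of $G-EG(v)$ under the conditional law. The entropy inequality bounds this mean by $\frac12k_m+\frac12\log Ee^{2(G(v)-EG(v))}$. After symmetrization,
$$k_m\le\log E\cosh\big(2a_m|v-v'|+\rho_m(v^2+v'^2)\big)\le C(a_m^2+\rho_m^2).$$
The last step uses $\cosh(y+z)\le(\cosh2y\,\cosh2z)^{1/2}$, Cauchy–Schwarz, and the smallness of $\rho_m$.

Now $a_m\le\Gamma_m(x)+\rho_m|x_m|$ and $\|HW\phi'(\bar x)\|\le\|HW\phi'(x)\|+\|WHx\|$. Hence
$$\mathrm{KL}(Q)\le C\,E_Q\Big[\|WHx\|^2+\|HW\phi'(x)\|^2+\|\mathrm{diag}(\rho)x\|^2\Big]+C\|\rho\|^2.$$
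Each of $WH$, $HW$ and $\mathrm{diag}(\rho)$ has spectral norm at most $3\|w\|_\infty$ and squared Frobenius norm at most $9h\|w\|^2$. By (9),
$$\mathrm{KL}(Q)\le Ch\|w\|^2+C\|w\|_\infty^2\,\mathrm{KL}(Q).$$
The constants here are absolute, so for small $c_1$ we get $\mathrm{KL}(Q)\le Ch\|w\|^2$.

We finish with Herbst's argument. Apply the last bound to $tw$ for $0<t\le1$, and let $\varphi(t)=\log E_Pe^{t(T-E_PT)}$. The relative entropy of the tilted law equals $t^2(\varphi(t)/t)'$. Thus $(\varphi(t)/t)'\le Ch\|w\|^2$, and we integrate from $0$ to $1$. □

### 3.4. Localization of a coupling

Fix $\mathcal U$ as in Theorem 3.2, and set
$$\zeta=h^{1/32},\qquad\delta=\zeta^3,\qquad\gamma=\zeta^8.$$
We take $h_0$ small enough for each inequality below that requires $\zeta$ to be small.

Call a pair $(V,V')$ *admissible at level $\lambda$* if $D=V-V'\in\mathcal U$ almost surely and the laws of $V$ and $V'$ are both at most $e^\lambda P$. Such a pair has three properties.

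- Both laws have relative entropy at most $\lambda$.
- The mean $u=ED$ belongs to $\mathcal U$ by convexity, and $\|u\|^2\le8\lambda$ by (8).
- Conditioning on an event of probability at least $e^{-a}$ gives an admissible pair at level $\lambda+a$.

The next proof is an increment argument, in the spirit of the measure decompositions in [20], [21]. It makes the variance small on a set of rows that itself depends on the conditioning.

**Lemma 3.7.** *If there is an admissible pair at level $L$, then there is one at level $(1+\gamma)L$ for which, with $u=ED$ and $S=\{n:|u_n|>\delta\}$,*
$$\sum_{n\in S}E(D_n-u_n)^2\le C\gamma L. \tag{11}$$

*Proof.* If $8hL\le\delta^2$, then (3) shows that $S$ is empty for the given pair. So assume $L>\delta^2/(8h)=\zeta^{-26}/8$.

*Choice of the pair.* Let $\Phi(\lambda)$ be the supremum of $\|ED\|^2$ over admissible pairs at level $\lambda$. It is nondecreasing, and at most $16L$ on $[L,2L]$. Put $k=\lceil1/\gamma\rceil$ and $\lambda_j=(1+\gamma j/k)L$. Some $j<k$ has $\Phi(\lambda_{j+1})-\Phi(\lambda_j)\le16\gamma L$. Choose a pair at level $\lambda_j$ that is within $\gamma L$ of the supremum. Its mean satisfies
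$$\Phi(\lambda_{j+1})\le\|u\|^2+17\gamma L. \tag{12}$$
We prove (11) for this pair.

*A subspace of small dimension.* Let $J$ be the coordinate projection onto $S$. Since $|S|\le16L/\delta^2$, we have $\|JH\|_F^2\le h|S|\le16\zeta^{26}L$. Let $\Pi$ be the spectral projection of $HJH$ onto the eigenvalues larger than $\gamma$. Its rank is $d\le16\zeta^{18}L\le L$. The matrix $B=JH(\mathrm{Id}-\Pi)$ satisfies $\|B\|^2\le\gamma$ and $\|B\|_F^2\le16\zeta^{26}L$. Since $D=HD$,
$$JD=JH\Pi D+BD. \tag{13}$$

*Quantization.* By the first bound in (9), $\Pr(\|\Pi V\|^2>32L)\le e^{2L+d/2-4L}\le e^{-L}$, and the same holds for $V'$. So $\|\Pi D\|\le12\sqrt L$ except with probability $2e^{-L}$.

Partition the ball of radius $12\sqrt L$ in the range of $\Pi$ into at most $(49/\gamma)^d$ cells of diameter at most $\sqrt{\gamma L}$. Call a cell heavy if $\Pi D$ falls in it with probability at least $e^{-\gamma L/k}$. Let $Z$ be the heavy cell that contains $\Pi D$, with $Z=*$ if there is none. Since $\gamma/k\ge\zeta^{16}/2$,
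$$q:=\Pr(Z=*)\le2e^{-L}+(49/\gamma)^de^{-\zeta^{16}L/2}\le3e^{-\zeta^{16}L/4}\le\gamma^2.$$
In particular $q(L+\log(1/q))\le2\gamma L$. Given a heavy cell, the pair is admissible at level $\lambda_{j+1}$. Given $Z=*$, it is admissible at level $2L+\log(1/q)$. If $q=0$ this last case is omitted.

*Variance between cells.* By (12),
$$E\|E[D\mid Z]-u\|^2=E\|E[D\mid Z]\|^2-\|u\|^2\le17\gamma L+8q(2L+\log(1/q))\le C\gamma L.$$

*Variance within cells.* Given a heavy cell, the first term of (13) stays within $\sqrt{\gamma L}$ of a fixed vector. The second term has mean square at most $C\gamma L$, by (9) applied to $V$ and $V'$. Given $Z=*$, (9) with the matrix $JH$ bounds the mean square of $JD$ by $C(L+\log(1/q))$, and this case has weight $q$. Hence $E\|JD-E[JD\mid Z]\|^2\le C\gamma L$.

Adding the two variances proves (11). □

### 3.5. Proof of the coupling inequality

Write $\Pr(V-V'\in\mathcal U)=e^{-L}$, and assume $L<\infty$. Conditioning on this event gives an admissible pair at level $L$. From now on $(V,V')$ denotes the pair supplied by Lemma 3.7, at level $\lambda=(1+\gamma)L$. Its mean difference satisfies $u\in\mathcal U$ and $\|u\|^2\le16L$. It suffices to prove
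$$\mathcal C(u)\le(1+C\zeta)L. \tag{14}$$

*A smoothed score.* Let $\psi_1(x)$ be $\psi$ evaluated at the point of $[-\zeta^{-1/2},\zeta^{-1/2}]$ nearest to $x$. Let $\chi(x)$ be the average of $\psi_1$ over $[x-\zeta,x+\zeta]$, minus the constant that makes $E\chi(v)=0$. By A2 and (10),
$$|\chi(x)|\le C(1+|x|),\qquad\mathrm{Lip}(\chi')\le C\zeta^{-2},\qquad E(\chi-\psi)^2\le C\zeta^2.$$
Integration by parts gives $I':=E\chi'=E\chi\psi=I+O(\zeta)$. A Taylor expansion gives
$$\log Ee^{t\chi(v)}\le\tfrac12(I+C\zeta)t^2\qquad(|t|\le\delta). \tag{15}$$

*Test functions.* Let $s$ attain $\mathcal C(u)$, and define
$$g_n(x)=s\,\ell_{u_n}(x),\qquad \tilde g_n(x)=-(1-s)\,\ell_{u_n}(x+u_n)\qquad(n\in S),$$
$$g_n(x)=s\,u_n\chi(x),\qquad \tilde g_n(x)=-(1-s)\,u_n\chi(x)\qquad(n\notin S).$$
For $n\in S$, a change of variable shows that $Ee^{g_n(v)}=Ee^{\tilde g_n(v)}=e^{-\kappa_s(u_n)}$.

Apply (7) to $\sum g_n(V_n)$ and to $\sum\tilde g_n(V_n')$. Add the two inequalities with weights $1-s$ and $s$. Using (15) and $(1-s)s^2+s(1-s)^2=s(1-s)$, we obtain
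$$\lambda\ge\sum_{n\in S}\kappa_s(u_n)+s(1-s)\Big[R_1+R_2-\tfrac12(I+C\zeta)\sum_{n\notin S}u_n^2\Big], \tag{16}$$
where
$$R_1=\sum_{n\in S}E\big[\ell_{u_n}(V_n)-\ell_{u_n}(V_n'+u_n)\big],\qquad R_2=\sum_{n\notin S}u_nE\big[\chi(V_n)-\chi(V'_n)\big].$$

*The large rows.* The two arguments of $\ell_{u_n}$ differ by $D_n-u_n$. By (10), Cauchy–Schwarz, (11) and (9),
$$|R_1|\le C\sqrt{\gamma L}\Big(\sum_{n\in S}E(1+V_n^2+V_n'^2+u_n^2)\Big)^{1/2}\le C\sqrt{\gamma L}\,\sqrt{|S|+L}\le\frac{C\sqrt\gamma}{\delta}L=C\zeta L.$$

*The small rows.* Put $\phi(x)=\chi(x)-I'x$, so that $E\phi'(v)=0$. Let
$$T(x)=\sum_{n\notin S}u_n\big[\phi(x_n)-\phi(\bar x_n)\big].$$
Since $V-V'$ lies in the range of $A$, the two vectors have the same residual. Therefore
$$R_2=I'\sum_{n\notin S}u_n^2+ET(V)-ET(V').$$
Apply Lemma 3.6 to $\phi$ divided by $C\zeta^{-2}$, with weights $\pm c_1u_n/\delta$ outside $S$ and zero on $S$. For $t=c_1\zeta^2/(C\delta)$, which is of order $1/\zeta$, it gives
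$$\log E_Pe^{\pm t(T-E_PT)}\le Ch\|u\|^2/\delta^2\le CL.$$
By (7), both $ET(V)$ and $ET(V')$ are within $(\lambda+CL)/t\le C\zeta L$ of $E_PT$. The value of $E_PT$ may be large, but it cancels. Thus $R_2\ge I\sum_{n\notin S}u_n^2-C\zeta L$.

Substituting these estimates into (16) and using Lemma 3.4(iii) outside $S$ gives
$$\lambda\ge\sum_{n\in S}\kappa_s(u_n)+\tfrac12s(1-s)I\sum_{n\notin S}u_n^2-C\zeta L\ge\mathcal C(u)-C\zeta L.$$
This proves (14) and Theorem 3.2. □

### 3.6. Proof of the main theorem

*Lower bound.* If $b^T(\theta'-\theta)>2r$, no number is within $r$ of both $b^T\theta$ and $b^T\theta'$. The outage probabilities at $\theta$ and $\theta'$ therefore add up to at least the integral in Lemma 3.5, with $u=A(\theta'-\theta)$. Now optimize over the pair.

*Upper bound.* We use the minimax theorem of decision theory [22, Ch. 2]. For a dominated model, a compact metric action space, and a bounded loss that is lower semicontinuous in the action, the minimax risk is the supremum of the Bayes risks over finitely supported priors. It applies to (2) with action space $[-\infty,\infty]$.

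Fix a finitely supported prior on $\Theta$, and order its support so that $b^T\theta$ is nondecreasing. Let $\theta_x(a)$ be the $a$-quantile, in this order, of the posterior given $X=x$. Draw $X$ from its marginal law, and draw $\omega$ uniformly from $(0,1)$, independently of $X$. Put
$$\theta=\theta_X(\omega),\qquad\theta'=\theta_X(1-\omega),\qquad V=X-A\theta,\qquad V'=X-A\theta'.$$
Both $(\theta,X)$ and $(\theta',X)$ have the joint law of the Bayes model. So $V$ and $V'$ both have law $P$, and $V-V'=A(\theta'-\theta)$.

Let $q(x)=\Pr(b^T(\theta'-\theta)>2r\mid X=x)$. The function $a\mapsto b^T(\theta_x(1-a)-\theta_x(a))$ is nonincreasing, so it is at most $2r$ for $a>q(x)$. Hence the posterior quantiles of $b^T\theta$ with levels in $(q(x),1-q(x))$ lie in a closed interval of length $2r$. Its midpoint has posterior outage probability at most $2q(x)$. The Bayes risk is thus at most $2Eq(X)$.

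Let $\mathcal U$ consist of the vectors $A(\theta_2-\theta_1)$, where $\theta_1,\theta_2$ lie in the convex hull of the support and $b^T(\theta_2-\theta_1)>2r$. This set is convex and $\inf_{\mathcal U}\mathcal C\ge\mathcal E$. Since $Eq(X)\le\Pr(V-V'\in\mathcal U)$, Theorem 3.2 proves (4). □

*The estimator (6).* Let $q(\bar X)$ be the common value of the two tails in (6), so that the outage probability is $2Eq$. Couple $V$ and $V'$ with the same residual, and let their values of $Y$ be the conditional $(1-\omega)$-quantile and $\omega$-quantile. When $\omega<q$, we have $V-V'=A\theta$ with $b^T\theta>2r$. Theorem 3.2 again gives the upper bound in (4).

*Proof of Corollary 3.3.* The lower bound is Lemma 3.5. By the minimax theorem, the smallest sum of errors is the supremum of $\int\min(p_0,p_1)$, where $p_j$ is the density of $X$ under a finitely supported prior on $\Theta_j$. Couple the two Bayes models so that their observations agree with probability $\int\min(p_0,p_1)$. On that event the noise vectors differ by $A(\theta_1-\theta_0)$. Apply Theorem 3.2 to the convex hull of these differences. □

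## 4. BOX CONFIDENCE EXTENSION

We now turn to the criterion of [1]. Let
$$P^*_\infty(r)=\inf_{\tilde\theta}\sup_{\theta_0\in\mathbb R^p}\Pr\big(\|\tilde\theta-\theta_0\|_\infty>r\big),$$
and let $\mathcal E_i$ be the two-point exponent of the $i$-th coordinate. Under A4 we have $h\le p\alpha^2/(\mu N)$.

**Theorem 4.1.** (Box confidence) *Assume A1–A4 and let $0<\eta<1$. There are $C_0,c_0>0$, depending only on $\eta$, $K$ and $\alpha^2/\mu$, such that for every $r>0$:*

*(a) if $N\ge C_0p$, then $P^*_\infty(r)\le2\sum_ie^{-(1-\eta)\mathcal E_i}$;*

*(b) if $N\ge C_0p\log2p$, then $P^*_\infty(r)\ge\min\big\{\frac15,\ c_0\sum_ie^{-(1+\eta)\mathcal E_i}\big\}$.*

*Proof.* Part (a) is Theorem 3.1 with a union bound. In the proof of (b), constants may also depend on $\eta$ and $\alpha^2/\mu$, but not on $C_0$.

*The local exponent.* Let $w_i$ be the $i$-th column of $A(A^TA)^{-1}$. Put $\sigma_i=\|w_i\|$ and $G_i=Ir^2/(2\sigma_i^2)$. By A4,
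$$\frac1{\alpha^2N}\le\sigma_i^2\le\frac1{\mu N},\qquad\Big\|\sum_iw_iw_i^T\Big\|\le\frac1{\mu N}. \tag{17}$$
The vectors competing in $\mathcal E_i$ are those $u$ in the range of $A$ with $w_i^Tu>2r$. Their norms have infimum $2r/\sigma_i$, approached by multiples of $w_i$. By Lemma 3.4(i), $\mathcal E_i$ is comparable to $G_i$, and only vectors with $\|u\|^2\le CG_i$ matter. When $hG_i$ is small, (3) and Lemma 3.4(iii) give $\mathcal C(u)=(1+O(\sqrt{hG_i}))I\|u\|^2/8$ for these vectors. Hence
$$\mathcal E_i=\big(1+O(\sqrt{hG_i})\big)G_i. \tag{18}$$

*Reduction.* For integers $k\ge1$, let $n_k$ be the number of $i$ with $k-1\le\mathcal E_i<k$. The sum in (b) is at most $C\max_kn_ke^{-(1+\eta/2)k}$. So it suffices to prove, for each $k$ with $n_k\ge1$,
$$P_\infty^*(r)\ge\min\big\{\tfrac15,\ C^{-1}n_ke^{-(1+\eta/2)k}\big\}. \tag{19}$$
If $p\le e^{\eta k/4}$, this follows from the lower bound in (4) for one coordinate. Otherwise $k<(4/\eta)\log p$, and $hk$ is as small as we wish when $C_0$ is large.

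For each of the $n_k$ indices, choose a multiple $u_i$ of $w_i$ with $w_i^Tu_i>2r$ and $\mathcal C(u_i)\le(1+\eta/8)k$. This is possible by the argument for (18). Then $\|u_i\|^2\le9k$ and $\|u_i\|_\infty\le3\sqrt{hk}$. By (17),
$$\sum_j(x^Tu_j)^2\le Ck\|x\|^2\qquad\text{for all }x. \tag{20}$$

*Nearly independent alternatives.* Put
$$\Delta_{ij}=\sum_n\big[\beta(u_{in})+\beta(u_{jn})-\beta(u_{in}-u_{jn})\big].$$
The function $e^{-\beta}$ is the autocorrelation of $\sqrt f$, and A2 gives $\|(\sqrt f)''\|_{L^2}\le C$. So $\beta$ is even and $C^4$, with $\beta''(t)=I/4+O(t^2)$ for $|t|\le1$. From the identity
$$\beta(x)+\beta(y)-\beta(x-y)=\int_0^x\!\!\int_0^y\beta''(t-t')\,dt'\,dt$$
we get
$$|\Delta_{ij}|\le C|u_i^Tu_j|+C\sum_n\big(|u_{in}|^3|u_{jn}|+|u_{in}||u_{jn}|^3\big).$$
Use (20) with $x=u_i$ and with the coordinate vectors, together with Minkowski's inequality. This gives $\sum_{i,j}\Delta_{ij}^2\le Ck^3n_k$. By Turán's theorem, there are $m\ge n_k/(Ck^3)$ indices with $\Delta_{ij}\le0.01$ for $i\ne j$. We keep only these.

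*Averaging an estimator.* Let $\tilde\theta$ have worst-case outage probability $\varepsilon$. Let $\Psi(x)$ be its outage probability when the noise equals $x$ and $\theta_0$ is uniform on a large cube. Then $\int\Psi F\le\varepsilon$.

Write $u_i=A\vartheta_i$, so that $\|\vartheta_i\|_\infty>2r$. The parameter and noise pairs $(\theta_0,x)$ and $(\theta_0+\vartheta_i,x-u_i)$ give the same observation, and the estimator cannot succeed for both. For a large enough cube,
$$\Psi(x)+\Psi(x-u_i)\ge0.99\qquad\text{for all }x\text{ and }i.$$

*Second moment.* Let $\beta_i=\sum_n\beta(u_{in})\le(1+\eta/8)k$, and let $\Lambda_i=\log(F(x-u_i)/F(x))$. Under the probability density $e^{\beta_i}\sqrt{F(x)F(x-u_i)}$, Lemma 3.4 shows that $\Lambda_i$ has mean $O(k\sqrt{hk})$ and variance $O(k)$. Let $g_i$ be this density restricted to $\{|\Lambda_i|\le a\}$, where $a=\eta k/8+C\sqrt k$. Chebyshev's inequality gives $\int g_i\ge0.99$.

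Let $g_+(x)$ and $g_-(x)$ be the averages over $i$ of $g_i(x)$ and of $g_i(x+u_i)$. Then $\int\Psi(g_++g_-)\ge0.98$. In the expansion of $\int g_\pm^2/F$, each diagonal term is at most $e^{\beta_i+a/2}$ and each off-diagonal term is at most $e^{\Delta_{ij}}$. So
$$\int g_\pm^2/F\le e^{0.01}+y,\qquad y=\frac{e^{(1+\eta/8)k+a/2}}m\le\frac{Ce^{(1+\eta/2)k}}{n_k}.$$
Cauchy–Schwarz now gives $0.98^2\le4\varepsilon(e^{0.01}+y)$. Thus $\varepsilon\ge\min\{1/5,\,1/(50y)\}$, which proves (19). □

**Corollary 4.2.** (Sample size) *Assume A1–A4. Let $\eta,\varepsilon\in(0,1)$ and $L_\varepsilon=\log(2p/\varepsilon)$. Suppose $N\ge C_1pL_\varepsilon$, where $C_1$ is large enough in terms of $\eta$, $K$ and $\alpha^2/\mu$.*

*(a) If $N\ge(2+\eta)L_\varepsilon/(\mu Ir^2)$, then $P_\infty^*(r)\le\varepsilon$.*

*(b) If $A^TA=\mu N\,\mathrm{Id}$, $\varepsilon<1/5$, $L_\varepsilon\ge C_1$ and $N\le(2-\eta)L_\varepsilon/(\mu Ir^2)$, then $P_\infty^*(r)>\varepsilon$.*

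*Proof.* By monotonicity in $r$, we may assume equality in the condition that links $N$ and $r$. Then $G_i\le CL_\varepsilon$ by (17), so $hG_i$ is small and (18) applies. In (a) we have $G_i\ge(1+\eta/2)L_\varepsilon$. In (b) we have $G_i=(1-\eta/2)L_\varepsilon$. Apply Theorem 4.1 with a small multiple of $\eta$. In (b) the resulting lower bound is at least $\min\{\frac15,\frac12c_0\varepsilon e^{\eta L_\varepsilon/4}\}>\varepsilon$. □

Part (a) extends to a random mixing matrix. Suppose the rows are i.i.d., isotropic, independent of the noise, and have entries bounded by $\alpha$. The matrix Chernoff bound [23] gives
$$\Pr\big(\lambda_{min}(A^TA)\le(1-t)N\big)\le pe^{-t^2N/(2p\alpha^2)}\qquad(0<t<1).$$
Take $t$ to be a small multiple of $\eta$ and apply (a) conditionally on $A$. Outage probability $\varepsilon$ is then achieved once
$$N\ge\max\Big\{C_2\,p,\ \frac{2+\eta}{Ir^2}\Big\}\log\frac{4p}\varepsilon,$$
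where $C_2$ depends only on $\eta$, $K$ and $\alpha$. The usual sub-Gaussian bound for least squares has $R^2$ in place of $1/I$.

## 5. EXAMPLES

**Orthogonal pilots at every accuracy.** Let $\Theta=\mathbb R^p$, and let $A$ have entries $\pm1$ and orthogonal columns. Let $f$ satisfy A1–A2 and be symmetric and log-concave, as is the uniform plus Gaussian noise simulated in [1]. Symmetry gives $\mathcal C(u)=\sum_n\beta(u_n)$, and $\beta$ is convex by Prékopa's theorem. A vector competing in $\mathcal E_i$ has $N^{-1}\sum_na_{ni}u_n>2r$. Jensen's inequality, with equality for multiples of the $i$-th column, gives
$$\mathcal E_i=N\beta(2r).$$
Suppose $N$ is a large multiple of $p\log2p$, $\varepsilon<1/5$, and $L_\varepsilon$ is large. By Theorem 4.1, the specification $(r,\varepsilon)$ can be met if $N\ge(1+\eta)L_\varepsilon/\beta(2r)$ and cannot be met if $N\le(1-\eta)L_\varepsilon/\beta(2r)$. This holds for every $r$, including radii at which the Fisher information no longer describes $\beta(2r)$.

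**A leverage condition is needed.** Take the same noise, assumed non-Gaussian, with variance $\sigma_v^2>1/I$. Let $A=\mathrm{Id}$, $\Theta=\mathbb R^N$, $b=(1,\dots,1)^T$ and $r=t\sqrt N$. Then $\mathcal E=N\beta(2t/\sqrt N)\to It^2/2$. There is no residual, so by the Hunt–Stein theorem no estimator improves on $\sum_nX_n$ plus a constant. Hence $P^*$ tends to a two-sided Gaussian tail whose exponent is asymptotic to $t^2/(2\sigma_v^2)$ for large $t$. This is smaller than $It^2/2$ by a constant factor.

**Dependence on the outage probability.** Under A4, Lemma 3.4(i) gives $\mathcal E_i\le Cr^2\alpha^2N/R^2$. The lower bound in (4) then forces $N$ to grow at least linearly in $\log(1/\varepsilon)$, for every estimator. The order $r^{-2}\sqrt{\log(1/\varepsilon)}$ stated in [1] for a fixed matrix therefore cannot hold. The later paper [2] states the order $r^{-2}\log(1/\varepsilon)$.

## 6. CONCLUSION

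For known smooth sub-Gaussian noise and a mixing matrix of small leverage, we showed that the optimal outage exponent of a linear functional over a convex set is, to first order, the Chernoff information of the hardest two-point test. The approximation is uniform in the dimension and the confidence level. The same coupling inequality gives the exponent for testing convex hypotheses. For bounded, well-conditioned matrices with $N\gg p\log2p$, the coordinate exponents also determine the box outage exponent. The best power of $h$, an efficient implementation of (6), and the case of an unknown noise law are not settled here.
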